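\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\AP}{\mathcal A^{\mathrm{PQVI}}}

\title{Target Periods May Stabilize Linear Q-Learning in Any Pattern:\\
Iterates and Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As its hard-target period $m$ grows, deterministic linear Q-learning approaches
projected Q-value iteration (PQVI). Lee recently used this limit to settle the
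joint spectral radius (JSR) test for all large periods, provided that the JSR of
PQVI differs from one. This paper determines which sets of periods can be
stable. We construct a single problem with two features and two actions such
that, for every set $S$ of positive integers, some admissible step-size gives
global exponential convergence for $m\in S$ and exponential divergence for
$m\notin S$. On the same problem and for almost every step-size in $(0,1)$,
convergent and divergent periods occur with the pattern frequencies of
independent coin tosses. We also characterize the sets of periods that pass the
JSR test. They are exactly the cofinite sets, all sets, or the finite sets,
according as the JSR of PQVI is below, equal to, or above one. Two features and
two actions are the fewest that permit arbitrary sets.
\end{abstract}

\section{Introduction}

In reinforcement learning, a hard target update freezes the bootstrap target for
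$m$ online steps and then refreshes it~\cite{mnih}. The period $m$ has to be
tuned, and it is tempting to think of it as having a threshold beyond which
learning is stable. Whether this picture is right depends on the shape of the
set of periods at which the algorithm converges.

Existing theory describes the two ends of this set. Lee~\cite{lee} studies
deterministic linear Q-learning with period $m$ ($m$-DLQL) as a switched linear
system and certifies convergence when its joint spectral radius (JSR) is below
one. Period one is ordinary deterministic linear Q-learning. As $m\to\infty$,
the JSR tends to that of projected Q-value iteration (PQVI). Hence all large
periods pass the test if the PQVI value is below one, and all fail it if that
value is above one. Lee remarks that intermediate periods can disagree with both
endpoints. That analysis does not say how irregular they can be, what happens
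when the PQVI value equals one, or how the iterates behave when the test fails.

The main result of this paper is that the set of convergent periods obeys no
general restriction. There is one Markov decision process (MDP), with $19$
states, two actions and two features, on which every subset of the positive
integers is the set of convergent periods for some step-size
(Theorem~\ref{thm:all}). For example, at a suitable step-size the algorithm
converges from every initialization exactly when its period is prime. Each
excluded period diverges exponentially from an open cone of initial parameters.
On this MDP, irregular behavior is also typical. For almost every step-size in
$(0,1)$, every finite pattern of convergent and divergent periods occurs with
the frequency it would have under independent tosses of a coin with bias $3/4$
(Theorem~\ref{thm:typical}). In particular, there are arbitrarily long runs of
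convergent periods that are followed by a divergent one.

The second result concerns the certificate. Every finite or cofinite set allowed
by Lee's endpoint theorem occurs (Theorem~\ref{thm:noncritical}). When the JSR
of PQVI equals one, every set occurs, again with two features and two actions
(Theorem~\ref{thm:critical}). Thus the large-period conclusion of~\cite{lee} is
the only restriction that its hypothesis places on the certified set, and no
restriction survives in the boundary case.

The analysis starts from a PQVI mode that is a Jordan block with eigenvalue $-1$.
A finite period turns this mode into a slow rotation, whose half-turn takes a
number of target updates that is exponential in $m$. The Bellman maximum is then
used to read this number modulo two, or modulo one for the certificate. As
in~\cite{lee}, the object of study is the deterministic mean recursion.

\section{Related Works}

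Convergence guarantees with target networks are known for tabular
control~\cite{leehe,weissmann}, for linear approximation with regularization or
truncation~\cite{zhang,chen}, and for policy evaluation with a long enough period
under further assumptions~\cite{fellows,che}. Wu, Greenwald and Parr~\cite{wu}
interpret the period as a choice of preconditioner in linear policy evaluation.
They show that neither endpoint's convergence implies the other's, and that a
longer period can cause divergence when the features are linearly dependent. The
closest work is~\cite{lee}, which builds on the switching model of~\cite{leelim}
and is extended to geometric averages of periods in~\cite{leegeo}. To our
knowledge, none of these works exhibits a set of stable periods that is not
eventually periodic. For the linear recursions of policy evaluation, the argument
in Appendix~\ref{app:minimal} shows that no such set exists.

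Several ingredients come from elsewhere. Kozyakin~\cite{kozyakin} combined a slow
rotation with an oblique projection to obtain a curve of matrix pairs along which
stability changes infinitely often. Theorem~\ref{thm:critical} uses his
mechanism. The additional work is to generate it from the target period, to
handle a mode that is only approximately a projection, and to prescribe the
outcome at every period. Theorems~\ref{thm:all} and~\ref{thm:typical} need a
different construction, because the iterates select their own modes. Intricate
stability regions of planar piecewise-linear maps were studied by
Simpson~\cite{simpson}. Encoding a sequence in the base of an exponential by
nested intervals goes back at least to Mills~\cite{mills}. Our almost-everywhere
argument follows the method of Koksma~\cite{koksma}; see also
Franklin~\cite{franklin} for the joint equidistribution of consecutive powers.

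\section{Preliminaries and Linear-Approximation Setup}

\subsection{Notation}

We write $\N=\{1,2,\ldots\}$ and $\langle t\rangle=\dist(t,\Z)$. Powers of a map
denote iteration. The JSR of a finite matrix family $\mathcal H$ is
\[
\rho(\mathcal H)=\lim_{k\to\infty}\max_{A_1,\ldots,A_k\in\mathcal H}
\|A_k\cdots A_1\|^{1/k}.
\]
It does not depend on the norm or the basis, and it is continuous in the
matrices~\cite{jungers}.

\subsection{Hard-Target Boundary Maps}

An \emph{instance} consists of a finite MDP with transition matrix $P$, reward
vector $R$ and discount factor $\gamma\in(0,1)$, a state-action sampling
distribution of full support with diagonal matrix $D$, and a feature matrix
$\Phi$ of full column rank with rows $\phi(s,a)^\top$, where
$\phi(s,a)\in\R^n$. Put $V_\theta(s)=\max_a\phi(s,a)^\top\theta$ and
\[
G=\Phi^\top D\Phi\succ0,\qquad E=I-\alpha G.
\]
Every step-size below lies in the range $0<\alpha<2/\lambda_{\max}(G)$ assumed
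in~\cite{lee}. The PQVI map is
$T(\theta)=G^{-1}\Phi^\top D(R+\gamma PV_\theta)$. In each period, $m$-DLQL sets
$\bar\theta=\theta$ and then performs $m$ steps
\[
\theta\leftarrow\theta+\alpha\Phi^\top D(R+\gamma PV_{\bar\theta}-\Phi\theta)
=E\theta+(I-E)T(\bar\theta).
\]
One period therefore applies the map
\begin{equation}\label{eq:Tm}
T_m(\theta)=T(\theta)+E^m(\theta-T(\theta)),
\end{equation}
which has the same fixed points as $T$. For a deterministic policy $\pi$, let
$\Pi^\pi$ select the entries $(s,\pi(s))$ of a state-action vector, and put
$A_\pi=\gamma G^{-1}\Phi^\top DP\Pi^\pi\Phi$. The switching families
of~\cite{lee} are
\[
\AP=\{A_\pi\}_\pi,\qquad \mathcal A_m=\{A_\pi+E^m(I-A_\pi)\}_\pi .
\]

\begin{definition}
A period $m$ is \emph{certified} if $\rho(\mathcal A_m)<1$. It is
\emph{convergent} if there are $\theta^\star$, $C$ and $\eta\in(0,1)$ with
$\|T_m^k(\theta)-\theta^\star\|_2\le C\eta^k\|\theta-\theta^\star\|_2$ for all
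$\theta$ and $k$. It is \emph{divergent} if
$\liminf_k\|T_m^k(\theta)\|_2^{1/k}>1$ for all $\theta$ in a nonempty open set.
\end{definition}

The results of~\cite[Section~6]{lee} say that certified periods are convergent
and that
\begin{equation}\label{eq:limit}
\rho(\mathcal A_m)\to\rho(\AP)\qquad\text{as }m\to\infty .
\end{equation}

\subsection{Realization and Coding}

The first lemma lets us specify $T$ and $G$ directly. It uses rarely sampled
successor states with large features, a familiar device in off-policy
counterexamples.

\begin{lemma}\label{lem:realize}
Let $\gamma\in(0,1)$, $G\succ0$, and $b_j,c_{j,1},c_{j,2}\in\R^n$ for
$1\le j\le\ell$. There is an instance with $2\ell+n+1$ states, two actions, zero
rewards, discount factor $\gamma$ and Gram matrix $G$ such that
\[
T(\theta)=\sum_{j=1}^\ell b_j\max_{a\in\{1,2\}}c_{j,a}^\top\theta,\qquad
\AP=\Big\{\sum_{j=1}^\ell b_jc_{j,a_j}^\top:a_j\in\{1,2\}\Big\}.
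\]
Rational inputs give a rational instance. If $c_{j,1}=c_{j,2}$ for all $j$, one
action suffices.
\end{lemma}
\begin{proof}
Take states $u_j,v_j$ for $j\le\ell$, states $p_i$ for $i\le n$, and a state $o$.
Under every action, $u_j$ moves to $v_j$ and all other states move to $o$. The
sampling mass of a state is split equally among its actions. For a large integer
$L$, give $u_j$ mass $L^{-1}$ and $v_j$ mass $L^{-3}$, and set
\[
\phi(u_j,a)=Gb_j,\qquad \phi(v_j,a)=Lc_{j,a}/\gamma,\qquad \phi(o,a)=0 .
\]
These states contribute $G_L=O(1/L)$ to the Gram matrix. For large $L$ we have
$G-G_L\succ0$, and symmetric Gaussian elimination gives
$G-G_L=\sum_{i\le n}\kappa_ig_ig_i^\top$ with
$0<\kappa_i\le\operatorname{tr}G$. Give $p_i$ mass $\kappa_i/L^2$ and feature
$Lg_i$. The remaining mass is positive for large $L$ and goes to $o$. The Gram
matrix is now $G$, so $\Phi$ has full column rank. Since $V_\theta(o)=0$,
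\[
\gamma\Phi^\top DPV_\theta=\sum_j\gamma L^{-1}Gb_jV_\theta(v_j)
=G\sum_jb_j\max_ac_{j,a}^\top\theta .
\]
The same computation with a fixed policy gives the modes.
\end{proof}

The second lemma prescribes infinitely many phases with one real parameter.

\begin{lemma}\label{lem:code}
Let $\psi_m$, $m\ge m_0$, be $C^1$ functions on a compact interval $\mathcal I$
with $|\psi_{m+1}'|\ge20|\psi_m'|>0$. Suppose that $\psi_{m_0}(\mathcal I)$ has
length at least $2$. For any closed intervals $C_m$ of length $1/10$, there is
$\tau\in\mathcal I$ with $\psi_m(\tau)\in C_m+\Z$ for all $m\ge m_0$.
\end{lemma}
\begin{proof}
If the image of a closed interval under $\psi_m$ has length at least $2$, some
closed subinterval is mapped onto an integer translate of $C_m$. The image of
this subinterval under $\psi_{m+1}$ has length at least $20/10=2$. Induction
gives nested compact intervals, and we take $\tau$ in their intersection.
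\end{proof}

\section{A Jordan Mode as a Slow Rotation}

Let $n=2$ and $E^m=\diag(\eps_1,\eps_2)$ with $0\le\eps_2<\eps_1<1/2$, and put
$\Delta=\eps_1-\eps_2$. We work in the coordinates
$z=(x,y)=(\theta_2,\theta_1-2\theta_2)$, in which $E^m$ becomes the matrix
$\widetilde E$ below. Both of our planar instances have the PQVI mode $-J$:
\[
\widetilde E=\begin{bmatrix}\eps_2&0\\2\Delta&\eps_1\end{bmatrix},\qquad
J=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
The corresponding period-$m$ mode is $-M$, where
\[
M=J-\widetilde E(I+J)=(1-2\eps_1)I+N,\qquad
N=\begin{bmatrix}2\Delta&1-\eps_2\\-4\Delta&-2\Delta\end{bmatrix}.
\]
Here $N^2=-\sigma^2I$ with $\sigma=2\sqrt{\Delta(1-\eps_1)}$. Define $r>0$,
$\omega\in(0,\pi/2)$ and the \emph{half-turn time} $\Psi$ by
\[
re^{i\omega}=1-2\eps_1+i\sigma,\qquad \Psi=\pi/\omega .
\]
Let $\nu=(1-\eps_2,-2\Delta)$ be the second column of $N$. Write
$z=\xi\nu+\zeta(0,1)$ and define the norm $|z|_\eps=|\zeta+i\sigma\xi|$. Let
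$u(t)$ be the vector with $\zeta+i\sigma\xi=e^{i\omega t}$.

Unless another limit is specified, $o(1)$ refers to $\eps_1\to0$, uniformly in
$\eps_2\in[0,\eps_1)$. Boundedness of vectors and vector errors refer to the
Euclidean norm in $(x,y)$. The next lemma collects the properties of the rotation
that we need.

\begin{lemma}\label{lem:rotation}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $Mu(t)=ru(t+1)$ and $u(t+\Psi)=-u(t)$. Every $z\ne0$ equals
$\pm|z|_\eps u(t)$ for some $t\in[0,\Psi)$.
\item For bounded $t$, $u(t)=(t,1)+o(1)$. For bounded $z$,
$|z|_\eps=|y|+o(1)$. If in addition $|y|$ is bounded away from zero, then
$z=(y+o(1))\,u(x/y+o(1))$.
\item $\Psi=\Delta^{-1/2}f(\eps_1,\eps_2)$, where $f$ is analytic near $(0,0)$
and $f=\frac\pi2\big(1-\frac32\eps_1+O(\Delta+\eps_1^2)\big)$. Moreover $r\le1$,
\[
\log r=-(2+o(1))\eps_2,\qquad
\Psi\log r=-(\pi+o(1))\,\eps_2\Delta^{-1/2}.
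\]
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $N$ sends $(0,1)$ to $\nu$ and $\nu$ to $-\sigma^2(0,1)$. Hence $M$
multiplies $\zeta+i\sigma\xi$ by $re^{i\omega}$, which gives (i).

For (ii), we have $(\xi,\zeta)=(x,y)+O(\eps_1\|z\|_2)$, $\sigma\to0$ and
$\omega/\sigma\to1$. The vector $u(t)$ has
$(\xi,\zeta)=(\sigma^{-1}\sin\omega t,\cos\omega t)$. This gives the first two
claims, and the third follows with $t=\omega^{-1}\arctan(\sigma\xi/\zeta)$.

For (iii), put $X=\tan\omega=\sigma/(1-2\eps_1)$. Then
\[
f=\frac{\pi(1-2\eps_1)}{2\sqrt{1-\eps_1}}\cdot\frac{X}{\arctan X}.
\]
The last factor is an analytic function of
$X^2=4\Delta(1-\eps_1)/(1-2\eps_1)^2$ and equals $1+O(\Delta)$. The remaining
claims follow from $r^2=1-4\eps_2(1-\eps_1)$.
\end{proof}

\section{\texorpdfstring{$m$}{m}-DLQL Iterates: Prescribed and Typical
Convergence Sets}

\subsection{Construction and Return Gain}

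We modify $-J$ on a double cone that the rotation meets once per half-turn.
Depending on its phase of arrival, an orbit is then either amplified or nearly
annihilated. The amplification is given by the $2$-periodic function
\[
\Gamma(s)=\max\big\{0,\ 4-12\dist(s,\tfrac23+2\Z)\big\},
\]
which vanishes on $[0,\frac13]\cup[1,2]$. Let $h:\R\to\R^2$ be continuous, zero
outside $(0,6)$, and affine between the knots $0,\frac13,\frac23,1,5,6$, with
\[
h(\tfrac13)=(\tfrac43,1),\qquad h(\tfrac23)=(\tfrac{77}3,5),\qquad
h(1)=(2,1),\qquad h(5)=(6,1).
\]
Let $d_j$ be the jump of $h'$ at the $j$th knot $s_j$. Since $h$ has compact
support, $\sum_jd_j=0$ and $h(s)=\frac12\sum_jd_j|s-s_j|$. Define
\begin{equation}\label{eq:T}
T(z)=-Jz+\frac12\sum_{j=1}^6d_j|x-s_jy| .
\end{equation}
The second term equals $|y|h(x/y)$ for $y\ne0$ and vanishes for $y=0$.

Fix any $\gamma\in(0,1)$ and an integer $K\ge2$. In the coordinates $\theta$, the
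map~\eqref{eq:T} has the form required by Lemma~\ref{lem:realize}, with two
linear terms and six absolute values. Let $\mathcal M_K$ be the resulting
instance with
\[
G=\diag(1-K^{-2},1).
\]
It has $19$ states, two actions and two features, and it is rational if $\gamma$
is. Its optimal Q-function is zero and is represented by $\theta^\star=0$.

The map $T$ is positively homogeneous, and substitution gives the following
values.
\begin{center}
\begin{tabular}{ccc}
\toprule
range of $s$ & $T(s,1)$ & $T(-s,-1)$\\
\midrule
$[0,\frac13]$ & $-(1-3s)(1,1)$ & $(1+5s,1+3s)$\\[2pt]
$[\frac13,1]$ & $\Gamma(s)(6,1)$ & $2(s+1,1)+\Gamma(s)(6,1)$\\[2pt]
$[1,5]$ & $0$ & $2(s+1,1)$\\[2pt]
$[5,6]$ & $-(s-5)(7,1)$ & $(s+1,1)+(6-s)(6,1)$\\[2pt]
$[6,\infty)$ & $-(s+1,1)$ & $(s+1,1)$\\
\bottomrule
\end{tabular}
\end{center}
We use the table only through the next lemma. Put $w=(8,1)$.

\begin{lemma}\label{lem:window}
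For $0\le s\le1$, we have $T^3(s,1)=\Gamma(s)w$ and $T^3(-s,-1)=0$. For every
$s\ge0$, each of $T^7(\pm(s,1))$ is a scalar multiple, possibly zero, of a vector
$(s',1)$ with $s'\ge8$.
\end{lemma}
\begin{proof}
The table gives $-(1,1)\mapsto2(2,1)\mapsto0$ and
$(6,1)\mapsto-(7,1)\mapsto w$, which proves the first identity. For
$0\le s\le1$, the vector $T(-s,-1)$ has $y>0$ and $1\le x/y\le14/3$, because
$0\le\Gamma\le4$. Its image is therefore zero. These identities give the last
claim for $s\le1$. For $s\ge1$, one step produces a multiple of $(s',1)$ with
$s'\ge\min\{s+1,6\}$, and with $s'=s+1$ if $s\ge6$. Five steps reach $s'\ge6$ and
two more reach $s'\ge8$.
\end{proof}

The next proposition reduces the global behavior of $m$-DLQL on $\mathcal M_K$ to
the single number
\[
\Lambda=r^\Psi\,\Gamma(1-\Psi).
\]

\begin{proposition}\label{prop:gain}
For every $\kappa\in(0,1)$ there is $\eps_*>0$, depending only on $\kappa$, with
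the following property. Suppose that $E^m=\diag(\eps_1,\eps_2)$ with
$0\le\eps_2<\eps_1\le\eps_*$. Then $m$ is convergent if $\Lambda\le1-\kappa$ and
divergent if $\Lambda\ge1+\kappa$.
\end{proposition}
\begin{proof}
Let $F(z)=T(z)+\widetilde E(z-T(z))$ be the period map~\eqref{eq:Tm}. It is
Lipschitz and positively homogeneous. For fixed $k$, we have $F^k=T^k+o(1)$ on
bounded sets. Also $F(z)=-Mz$ unless $y\ne0$ and $0<x/y<6$.

\emph{Returns.} For $0<t<\Psi$, the vector $u(t)$ has $x>0$ and
\[
\frac yx=\frac{\sigma\cot\omega t-2\Delta}{1-\eps_2}.
\]
This ratio decreases in $t$ and equals $1/7+o(1)<1/6$ at $t=7$. Thus $F=-M$ at
$\pm u(t)$ whenever $7\le t<\Psi$. For such $t$, put $k=\lceil\Psi-t\rceil$ and
$s=t+k-\Psi\in[0,1)$. By Lemma~\ref{lem:rotation}(i),
\[
F^k(\pm u(t))=\pm(-1)^{k+1}r^ku(s).
\]
Apply three more steps and use $u(s)=(s,1)+o(1)$ and Lemma~\ref{lem:window}.
Since $\Gamma(s+1)=0$, both parities of $k$ give
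\begin{equation}\label{eq:return}
\begin{aligned}
F^{k+3}(u(t))&=r^k\Gamma(t+1-\Psi)\,w+o(1),\\
F^{k+3}(-u(t))&=r^k\Gamma(t-\Psi)\,w+o(1),
\end{aligned}
\end{equation}
uniformly in $t\in[7,\Psi)$. We call these $k+3\le\Psi$ steps, started from any
nonzero multiple of $u(t)$, a \emph{return}. Its \emph{gain} is the factor by
which it multiplies $|\cdot|_\eps$. Define the open cone
\[
\mathcal C=\{a\,u(t):a>0,\ |t-8|<\kappa/48\}.
\]
For any fixed $c\in(0,1]$ and all sufficiently small $\eps_1$:
\begin{enumerate}[label=(\alph*)]
\item every return has gain at most $5$;
\item every return with gain at least $c$ ends in $\mathcal C$;
\item every return starting in $\mathcal C$ has gain within $\kappa/2$ of
$\Lambda$.
\end{enumerate}
Indeed, by Lemma~\ref{lem:rotation}(ii), the gain is the coefficient of $w$
in~\eqref{eq:return} up to $o(1)$. This coefficient lies in $[0,4]$, which gives
(a), and the last part of Lemma~\ref{lem:rotation}(ii) gives (b). For (c), note
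that $k=\Psi+O(1)$ on $\mathcal C$, so $r^k=r^\Psi+o(1)$, and that
$|\Gamma(t+1-\Psi)-\Gamma(1-\Psi)|\le12|t-8|<\kappa/4$.

\emph{Divergence.} Let $\Lambda\ge1+\kappa$. By (b) and (c), an orbit starting in
$\mathcal C$ keeps returning to $\mathcal C$, each time with gain at least
$1+\kappa/2$. Returns take at most $\Psi$ steps and $F$ is Lipschitz with
$F(0)=0$. Hence the whole orbit grows exponentially.

\emph{Convergence.} Let $\Lambda\le1-\kappa$. Suppose that some $z=\pm u(t)$ with
$0\le t<\Psi$ satisfies $|F^j(z)|_\eps\ge1/2$ for all $j$. If $t<7$, then
$F^7(z)=T^7(\pm(t,1))+o(1)$. This vector is bounded and its $y$-coordinate has
modulus at least $1/2-o(1)$. By Lemmas~\ref{lem:window}
and~\ref{lem:rotation}(ii), it equals $a\,u(t')$ with $a$ and $t'$ bounded and
$t'\ge8-o(1)$. Thus, whether or not $t<7$, the orbit contains a point $a\,u(t')$
with $7\le t'<\Psi$ and $|a|\le C$, where $C\ge1$ is an absolute constant.

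Take $c=1/(10C)$. Along this orbit, any return that starts with norm at most $5C$
has gain at least $c$, and so ends in $\mathcal C$. By (a), the first return ends
with norm at most $5C$. By (c) and induction, all later returns start in
$\mathcal C$ and have gain at most $1-\kappa/2$. This contradicts the lower bound
$1/2$.

Hence every vector with $|z|_\eps=1$ has an iterate of norm less than $1/2$. By
continuity and compactness, the number of steps required is bounded over these
vectors. Homogeneity and the Lipschitz bound now give global exponential
convergence to zero.
\end{proof}

\subsection{Dependence on the Step-Size}

For $\alpha\in(0,1)$, put $\tau=1-\alpha$. On $\mathcal M_K$,
\[
E=\diag(\lambda_1,\lambda_2),\qquad \lambda_1=\tau+\alpha K^{-2},\qquad
\lambda_2=\tau,\qquad 0<\lambda_2<\lambda_1<1 .
\]
A subscript $m$ on $\Delta,r,\Psi,\Lambda$ means evaluation at
$\eps_i=\lambda_i^m$. With $\psi_m=\Psi_m/2-1/6$, we have
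\begin{equation}\label{eq:phase}
\Lambda_m=r_m^{\Psi_m}\max\{0,\ 4-24\langle\psi_m\rangle\}.
\end{equation}
The phases $\psi_m$ respond to the step-size on widely separated scales, which
allows all of them to be set at once.

\begin{theorem}\label{thm:all}
There is an integer $K$ with the following property. For every $S\subseteq\N$,
there is a step-size $\alpha\in(0,1)$ at which, on $\mathcal M_K$, every period in
$S$ is convergent and every period outside $S$ is divergent.
\end{theorem}
\begin{proof}
Since $\pi$ is irrational, we can let $K\to\infty$ along integers with
$\dist(\pi K/2,\frac13+2\Z)\to0$. Put $\tau=c/K$ with $c\in[\frac1{100},2]$. In
this proof, asymptotic notation refers to $K\to\infty$ and is uniform in $c$ and
$m$. As $\lambda_1^m\le3/K$, Proposition~\ref{prop:gain} with $\kappa=1/2$
applies to every period once $K$ is large.

First consider $m=1$. Here $\Delta_1=(1-\tau)K^{-2}$, so
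Lemma~\ref{lem:rotation}(iii) gives
\[
\Psi_1=\frac{\pi K}2\big(1-\tau+O(K^{-2})\big),\qquad
\Lambda_1=e^{-\pi c}\,\Gamma\Big(\frac23+\frac{\pi c}2\Big)+o(1).
\]
Therefore $\Lambda_1>3$ for $c\in[\frac1{100},\frac1{50}]$, and $\Lambda_1<1/2$
for $c\in[1,2]$. Let $\mathcal I$ be the interval of $\tau$ given by the first
range if $1\notin S$, and by the second if $1\in S$. Period one behaves as
required throughout $\mathcal I$.

For $m\ge2$, write
\[
\Delta_m=\alpha K^{-2}\sum_{j=0}^{m-1}\lambda_1^j\lambda_2^{m-1-j}.
\]
Then $\lambda_2^m\Delta_m^{-1/2}\le K\alpha^{-1/2}\tau^{(m+1)/2}=O(K^{-1/2})$, so
$r_m^{\Psi_m}=1+o(1)$. The logarithmic derivatives of $\lambda_1$ and $\lambda_2$
with respect to $\tau$ are $(1+o(1))/\tau$. Those of $\alpha$ and
$f(\lambda_1^m,\lambda_2^m)$ are $O(1)$. Since all terms of the sum are positive,
\[
\frac{d\Psi_m}{d\tau}=-(1+o(1))\,\frac{m-1}{2\tau}\,\Psi_m .
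\]
Moreover $\Delta_{m+1}\le(\lambda_1+\lambda_2)\Delta_m$, so
$\Psi_{m+1}/\Psi_m\to\infty$ uniformly. Hence $|\psi_{m+1}'|\ge20|\psi_m'|>0$ for
all $m\ge2$ when $K$ is large. The length of $\psi_2(\mathcal I)$ tends to
infinity, because $\Psi_2\to\infty$ and $\int_{\mathcal I}d\tau/\tau=\log2$. None
of these requirements on $K$ depends on $S$.

Apply Lemma~\ref{lem:code} with $m_0=2$, taking $C_m=[\frac25,\frac12]$ for
$m\in S$ and $C_m=[-\frac1{20},\frac1{20}]$ otherwise. At the resulting $\tau$,
\eqref{eq:phase} gives $\Lambda_m=0$ in the first case and $\Lambda_m>2$ in the
second. Proposition~\ref{prop:gain} completes the proof.
\end{proof}

Theorem~\ref{thm:all} uses specially chosen step-sizes. The next theorem
describes almost all step-sizes in $(0,1)$, including arbitrarily small ones.

\begin{theorem}\label{thm:typical}
Let $K\ge2$. For Lebesgue-almost every $\alpha\in(0,1)$, the following holds on
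$\mathcal M_K$. For every $d\ge1$ and $U\subseteq\{0,\ldots,d-1\}$, the set of $m$
such that $m+j$ is convergent for $j\in U$ and divergent for
$j\in\{0,\ldots,d-1\}\setminus U$ has natural density
\[
(3/4)^{|U|}(1/4)^{d-|U|}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:typical}.
\end{proof}

The third row of the table shows that $-2J$ is a PQVI mode of $\mathcal M_K$.
By~\eqref{eq:limit}, all large periods therefore fail the JSR test, although
three quarters of them converge at almost every step-size in $(0,1)$. The
eventual constancy of the test does not pass to the iterates.

\section{\texorpdfstring{$m$}{m}-DLQL Certificates: Noncritical and Critical
Endpoints}

We now determine the possible sets of certified periods. The first theorem is the
converse of the large-period statement in~\cite{lee}.

\begin{theorem}\label{thm:noncritical}
A set $S\subseteq\N$ is the set of certified periods for some instance and
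step-size with $\rho(\AP)<1$ if and only if it is cofinite. It is the set of
certified periods for some instance and step-size with $\rho(\AP)>1$ if and only
if it is finite. In both cases one action suffices, and all periods outside $S$
can be made divergent.
\end{theorem}
\begin{proof}
Necessity follows from~\eqref{eq:limit}. For sufficiency, take $\alpha=1$ and
$G=\diag(\frac12,\frac34)$, so that $E^m=\diag(\eps,\eps^2)$ with $\eps=2^{-m}$.
Given $-1<a<b<1$, choose a real $2\times2$ matrix $L$ with
\[
L_{11}=\tfrac14(1+a)(1+b),\qquad L_{22}=-\tfrac14(a+b),\qquad \det L=\tfrac14 .
\]
The PQVI mode $A(0)=I-L$ has period mode $A(\eps)=I-\diag(1-\eps,1-\eps^2)L$. For
$0\le\eps<1$, the matrix $I-A(\eps)$ has determinant $d>0$ and trace $t<3/2$.
Hence $\det(I+A(\eps))=4-2t+d>0$, while
\[
1-\det A(\eps)=t-d=\tfrac14(1-\eps)(\eps-a)(\eps-b).
\]
A real $2\times2$ matrix $A$ has spectral radius below one exactly when
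$\det(I\pm A)>0$ and $\det A<1$. Thus $\rho(A(\eps))<1$ for $\eps\notin[a,b]$.
For $\eps\in(a,b)$ the determinant exceeds one, so $\rho(A(\eps))>1$.

The choice $(a,b)=(\frac342^{-k},\frac542^{-k})$ makes period $k$ alone unstable
and leaves PQVI stable. The choice $(a,b)=(-\frac12,\frac542^{-k})$ makes exactly
the periods $m\ge k$ unstable, together with PQVI. A choice with $b<0$ leaves
everything stable. A finite direct sum of such blocks, realized by
Lemma~\ref{lem:realize}, gives any finite or cofinite $S$. Finally, a linear
iteration with spectral radius above one grows exponentially outside a proper
subspace.
\end{proof}

In the remaining case the limit~\eqref{eq:limit} equals one. The next theorem
shows that the side from which it is approached can be chosen separately at every
period, in a fixed dimension.

\begin{theorem}\label{thm:critical}
For every $S\subseteq\N$ and $\gamma\in(0,1)$, there is an instance with seven
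states, two actions and two features such that $\rho(\AP)=1$ and, at $\alpha=1$,
\[
\rho(\mathcal A_m)<1\quad\text{for }m\in S,\qquad
\rho(\mathcal A_m)>1\quad\text{for }m\notin S .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

Changing only the discount factor rescales $\AP$, and a small change preserves
finitely many strict JSR inequalities. Hence every finite initial pattern of
certificates also occurs with two features, robustly, both with $\rho(\AP)<1$ and
with $\rho(\AP)>1$. Appendix~\ref{app:minimal} shows that the numbers of features
and actions in Theorems~\ref{thm:all}, \ref{thm:typical} and~\ref{thm:critical}
cannot be reduced.

\section{Conclusion}

On one small MDP, the step-size can select any set of convergent target periods,
and almost every step-size in $(0,1)$ selects a set with coin-toss pattern
frequencies. For the JSR certificate, the finite and cofinite alternatives
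of~\cite{lee} are the only constraints, and they disappear at the critical value.
A rule that infers stability at one period from stability at others must
therefore use further information about the instance.

The examples are off-policy and are built on an exact Jordan block. We do not
claim that their infinite patterns survive perturbation of the MDP or sampling
noise. The results for iterates and for certificates also use different
instances. We do not know which pairs of certified and convergent sets can occur
together when $\rho(\AP)=1$.

\appendix

\section{One Action or One Feature}\label{app:minimal}

With one action or one feature, only the parity of a large period can matter. The
scalar case uses a quantitative form of Coppel's period-two
criterion~\cite{coppel}, which we prove directly.

\begin{proposition}
Suppose that an instance has one action or one feature, and fix the step-size.
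For all large $m$, whether $m$ is certified depends only on the parity of $m$.
The same holds for whether $m$ is convergent.
\end{proposition}
\begin{proof}
The matrix $E$ is symmetric. On each parity class, a fixed polynomial in the
entries of $E^m$ is therefore a finite sum $\sum_jc_j\beta_j^m$ with $\beta_j>0$,
and its sign is eventually constant. It suffices to show that each property is a
semialgebraic condition on $E^m$. By the Tarski--Seidenberg theorem~\cite{bcr},
this holds for any condition built from polynomial inequalities by Boolean
operations and real quantifiers.

With one action, both properties say that a single matrix has spectral radius
below one. With one feature, certification says that finitely many scalars have
modulus below one. These conditions are semialgebraic.

It remains to treat convergence with one feature. We may assume that $T$ has a
unique fixed point, since otherwise no period is convergent, and translate it to
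zero. The map $F=T_m$ is continuous and has finitely many affine pieces. We claim
that $m$ is convergent if and only if there is $\eta\in(0,1)$ with
\begin{equation}\label{eq:scalar}
F(x)/x\le\eta\quad\text{and}\quad F^2(x)/x\le\eta\qquad\text{for all }x\ne0 .
\end{equation}
This condition is semialgebraic, so the claim finishes the proof.

Let $m$ be convergent and $g\in\{F,F^2\}$. On each half-line, $g(x)/x$ is
continuous and never equals one. It is constant near zero, and stability forces
that constant to be below one. Its limit at infinity is also below one.
Otherwise that limit is one, so $g^k(x)/x\to1$ for every fixed $k$, contrary to
the exponential bound. This proves~\eqref{eq:scalar}.

Conversely, assume~\eqref{eq:scalar} and let $(x_j)$ be an orbit. A step that
preserves the sign shrinks the modulus by a factor of at most $\eta$. Suppose
that $x_i$ and $x_{j+1}$ have one sign and $x_{i+1},\ldots,x_j$ have the other.
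Then $x_j$ lies between $0$ and $F(x_i)$, so $x_j=F(v)$ for some $v\ne0$ between
$0$ and $x_i$. Hence $|x_{j+1}|=|F^2(v)|\le\eta|x_i|$. Successive iterates of the
same sign thus always shrink by $\eta$. If $L\ge1$ is a Lipschitz constant of
$F$, the $(k+1)$st iterate of either sign has modulus at most $L\eta^k|x_0|$. In
particular, no orbit exceeds $L$ times its initial modulus. Unless the orbit has
reached zero, one sign occurs at least $k+1$ times among $x_0,\ldots,x_{2k}$.
Therefore $|x_j|\le L^2\eta^k|x_0|$ for $j\ge2k$, and $m$ is convergent.
\end{proof}

\section{Argument for Theorem~\ref{thm:typical}}\label{app:typical}

Here $K$ is fixed and $m\to\infty$. Put $q(\alpha)=\lambda_1^{-1/2}$, so that
$q>1$ and $q'>0$ on $(0,1)$. By Lemma~\ref{lem:rotation}(iii),
\[
\psi_m+\tfrac16=q^mb_m,\qquad
b_m=\tfrac12\big(1-(\lambda_2/\lambda_1)^m\big)^{-1/2}
f(\lambda_1^m,\lambda_2^m).
\]
On each compact subinterval of $(0,1)$, these functions are defined for all large
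$m$, and $b_m\to\pi/4$ in $C^2$. Also $r_m^{\Psi_m}\to1$, because
$\lambda_2^m\Delta_m^{-1/2}=O(\lambda_1^{m/2})$.

Fix a nonzero $(k_0,\ldots,k_{d-1})\in\Z^d$ and set
\[
\chi_m=\sum_jk_j\psi_{m+j},\qquad p=\frac\pi4\sum_jk_jq^j .
\]
The function $p$ has finitely many zeros in $(0,1)$. Let
$\mathcal I\subset(0,1)$ be a compact interval containing none of them, and put
$q_0=\min_{\mathcal I}q>1$. Uniformly on $\mathcal I$,
\[
\chi_m'=mq^m\big(pq'/q+o(1)\big),\qquad \chi_m''=O(m^2q^m).
\]
For $l<m$ we have $lq^l\le mq^m/q_0$. Hence there are $m_0$ and $c,C>0$ such
that, for all $m>l\ge m_0$, the difference $g=\chi_m-\chi_l$ satisfies
$|g'|\ge cmq^m$ and $|g''|\le Cm^2q^m$. Integration by parts gives
\[
\Big|\int_{\mathcal I}e^{2\pi ig}\,d\alpha\Big|
\le\max_{\mathcal I}\frac1{|g'|}
+\int_{\mathcal I}\frac{|g''|}{|g'|^2}\,d\alpha=O(q_0^{-m}).
\]
These bounds are summable over all pairs $l<m$. The averages
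$Z_L=L^{-1}\sum_{m=m_0}^Le^{2\pi i\chi_m}$ therefore satisfy
$\int_{\mathcal I}|Z_L|^2\,d\alpha=O(1/L)$. Thus $\sum_L|Z_{L^2}|^2$ is finite
almost everywhere. The summands of $Z_L$ are bounded and the ratio of consecutive
squares tends to one, so $Z_L\to0$ almost everywhere on $\mathcal I$.

Countably many intervals cover $(0,1)$ apart from the zeros of $p$, and there are
countably many integer vectors. Weyl's criterion~\cite{kn} states that a sequence
is equidistributed in $(\R/\Z)^d$ if the averages of all nontrivial characters
along it tend to zero. Hence, for almost every $\alpha$, the sequence
$(\psi_m,\ldots,\psi_{m+d-1})$ is equidistributed modulo one for every $d$.

Fix such an $\alpha$ and a small $\kappa>0$. By~\eqref{eq:phase} and
Proposition~\ref{prop:gain}, a sufficiently large period $m$ is convergent if
$\langle\psi_m\rangle\ge\frac18+\kappa$ and divergent if
$\langle\psi_m\rangle\le\frac18-\kappa$. The pattern $U$ therefore has lower
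density at least $(\frac34-2\kappa)^{|U|}(\frac14-2\kappa)^{d-|U|}$. Let
$\kappa\to0$. The $2^d$ patterns are mutually exclusive and the limiting lower
bounds sum to one, so each bound is the density of its pattern. \qed

\section{Argument for Theorem~\ref{thm:critical}}\label{app:critical}

Put $s_0=13/10$. For a large real number $q$, apply Lemma~\ref{lem:realize} with
$\ell=2$ to
\[
T(x,y)=-\big(\max\{x+y,\ s_0y\},\ y\big),\qquad G=\diag(1-q^{-2},1-q^{-3}).
\]
As before, $T$ is written in the coordinates $z$ and $G$ in the coordinates
$\theta$. The instance has seven states and $\AP=\{-J,-J_0\}$, where
\[
J_0=\begin{bmatrix}0&s_0\\0&1\end{bmatrix}.
\]
Products of these triangular matrices grow at most linearly, and $\rho(J)=1$.
Hence $\rho(\AP)=1$.

At $\alpha=1$ we have $(\eps_1,\eps_2)=(\delta^2,\delta^3)$ with $\delta=q^{-m}$.
As $\delta\to0$, Lemma~\ref{lem:rotation}(iii) gives
\begin{equation}\label{eq:scales}
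\omega=(2+o(1))\delta,\qquad r<1,\qquad \log r=O(\delta^3),\qquad
\Psi\log r=-(\pi+o(1))\delta^2 .
\end{equation}
We show that, for all sufficiently small $\delta$,
\begin{equation}\label{eq:test}
\langle\Psi-s_0\rangle\le\tfrac1{10}\ \Longrightarrow\ \rho(\mathcal A_m)>1,
\qquad
\langle\Psi-s_0\rangle\ge\tfrac25\ \Longrightarrow\ \rho(\mathcal A_m)<1 .
\end{equation}

\emph{Block products.} The period family is $\{-M,-M_0\}$, where
\[
M_0z=Mz+(I-\widetilde E)(J_0-J)z=Mz+\big((s_0-1)y-x\big)\nu .
\]
Thus $W=M_0M^{-1}$ leaves the coordinate $\zeta$ unchanged. Since
$J_0J^{-1}=J_0$, its matrix in the coordinates $(\xi,\zeta)$ is
$J_0+O(\delta^2)$. In the coordinates $(\sigma\xi,\zeta)$, we can therefore write
\[
M=r\begin{bmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{bmatrix},
\qquad
W=\begin{bmatrix}\mu&\tan s\omega\\0&1\end{bmatrix},
\]
with $\mu=O(\delta^2)$ and $s=s_0+o(1)$. For $k\ge1$, let $B_k=M_0M^{k-1}=WM^k$
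and $\varphi=(k+s)\omega$. In the basis $(\tan s\omega,1)$, $(1,0)$,
\begin{equation}\label{eq:block}
B_k=r^k\begin{bmatrix}
\cos\varphi/\cos s\omega&-\sin k\omega\\
\mu\sin\varphi/\cos s\omega&\mu\cos k\omega
\end{bmatrix},\qquad \det B_k=\mu r^{2k}.
\end{equation}
Write $k+s=j\Psi\pm d$ with an integer $j\ge0$ and $0\le d\le\Psi/2$. The
upper-left entry has modulus $g_k=r^k\cos(d\omega)/\cos(s\omega)$. If $d\le2$,
then $j\ge1$ because $k+s>2$, and~\eqref{eq:scales} gives
\begin{equation}\label{eq:gk}
\delta^{-2}\log g_k=2s_0^2-2d^2-j(\pi+o(1)),\qquad 2s_0^2=3.38,
\end{equation}
uniformly over such $k$.

\emph{The first implication.} If $\langle\Psi-s_0\rangle\le1/10$, some $k$ has
$j=1$ and $d\le1/10+o(1)$. Since $3.38-0.02-\pi>1/5$, we get
$g_k\ge1+\delta^2/5$. For this $k$, we have $\cos\varphi<0$,
$r^k=1+O(\delta^2)$ and $\cos k\omega=-1+O(\delta^2)$. Therefore
\[
\det(I+B_k)=1-g_k+\mu r^k(\cos k\omega+r^k)=1-g_k+O(\delta^4)<0 .
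\]
So $B_k$ has a real eigenvalue below $-1$, and $\rho(\mathcal A_m)>1$.

\emph{The second implication.} Let $\langle\Psi-s_0\rangle\ge2/5$. Use the norm
$|v_1|+2|v_2|$ in the basis of~\eqref{eq:block}. The induced norm satisfies
\[
\|B_k\|\le r^k\max\Big\{\frac{\cos d\omega+2|\mu|\sin d\omega}{\cos s\omega},\
\frac12+|\mu|\Big\}.
\]
For $2\le d\le\Psi/2$, the numerator decreases in $d$, because
$\tan2\omega>2|\mu|$. The fraction is then at most
$(\cos2\omega+O(\delta^3))/\cos s\omega\le1-\delta^2$. For $d<2$, the fraction
times $r^k$ is $g_k+O(\delta^3)$. If $j=1$, then $d\ge2/5-o(1)$, and the right
side of~\eqref{eq:gk} is at most $3.38-0.32-\pi+o(1)<-0.08$. If $j\ge2$, it is at
most $3.38-2\pi+o(1)<-2$. In all cases,
\[
\|B_k\|\le\min\{1-\delta^2/20,\ 2r^k\}\qquad\text{for every }k\ge1 .
\]
Since $r<1$, there is $\eta\in[r,1)$ with $\|B_k\|\le\eta^k$ for all $k$. A
product of $L$ factors from $\{M,M_0\}$ has the form $M^iB_{k_p}\cdots B_{k_1}$
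with $i+k_1+\cdots+k_p=L$. As $M/r$ is similar to a rotation, the norm of this
product is at most $C_\delta\eta^L$. Thus $\rho(\mathcal A_m)\le\eta<1$, which
completes the proof of~\eqref{eq:test}.

\emph{Choice of $q$.} We have $\Psi_m(q)=q^mf_1(q^{-m})$, where
$f_1(\delta)=(1-\delta)^{-1/2}f(\delta^2,\delta^3)$ is analytic near zero and
$f_1(0)=\pi/2$. Hence
\[
\Psi_m'(q)=mq^{m-1}\big(\pi/2+O(1/q)\big)
\]
uniformly in $m\ge1$. For large $q_1$, the implications~\eqref{eq:test} hold for
all $m\ge1$ and $q\in[q_1,q_1+2]$, and the functions $\Psi_m-s_0$ satisfy the
hypotheses of Lemma~\ref{lem:code} on that interval with $m_0=1$. Taking
$C_m=[\frac25,\frac12]$ for $m\in S$ and $C_m=[0,\frac1{10}]$ otherwise gives the
required $q$. \qed

\end{document}
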